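\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sd}{\widehat{\mathrm{sd}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Global sensitivity analysis of sparse models\\ from sublinearly many random gradients}
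\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobol' indices are often computed by fitting a sparse chaos expansion to a random sample of model runs, and Poincar\'e chaos expansions let the gradient of the model enter this fit. We determine, up to logarithmic factors, how many runs are needed with and without the gradient.
The $d$ inputs are independent, with known and uniformly regular densities on bounded intervals. The model is in $H^1$ and has at most $s$ ANOVA terms, each involving at most $k$ inputs, where $k\ge3$ is fixed. The target is an unnormalized total Sobol' index, to within a fixed small fraction of the sum of the derivative-based upper bounds.
Let $Q=\min\{s,d^{(k-1)/2}\}$. From model values, about $Q$ i.i.d.\ runs are necessary and sufficient, and this remains true if the partial derivative with respect to the input of interest is also observed. With full gradients the optimal number is about $Q^{(k-3)/(k-1)}$, and it suffices for all $d$ indices at once. This number is bounded for $k=3$. For large $d$ it is smaller, by a power of $s$, than the number of gradients needed to fit a surrogate.
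The estimator multiplies estimates of the same Poincar\'e coefficient obtained from two different partial derivatives. The lower bounds apply to every estimator, although the data are free of noise.
\end{abstract}

\section{Introduction}

A simulation code may have hundreds of uncertain inputs and be so expensive that only a small sample of runs is available. Global sensitivity analysis uses this sample to decide which inputs matter. The usual criterion is the total Sobol' index \cite{Sobol,Homma}, the share of the output variance due to an input and to all its interactions.

A standard way to obtain these indices is to fit an orthonormal expansion and to sum its squared coefficients \cite{Sudret}. In high dimension one assumes that few terms are active and that each involves few inputs, and the fit is done by sparse regression \cite{Blatman}. There are also estimators that work directly on an i.i.d.\ sample. Rank estimators treat first-order indices \cite{Gamboa}. The kernel estimators of Da Veiga et al.\ \cite{DaVeiga} treat indices of any order, under a smoothness assumption which, for a total index, grows with the dimension.

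When an adjoint code exists, each run also returns the gradient, at a cost of a few model evaluations whatever the dimension. Poincar\'e chaos expansions, introduced by Roustant et al.\ \cite{RGI}, are designed for such data: each coefficient can be read from the partial derivative with respect to any input on which its basis function depends. L\"uthen et al.\ \cite{Luthen} characterized this basis by the orthogonality of its derivatives, and estimated the partial variances of each input by sparse regression on the corresponding partial derivative. In their experiments the derivatives gave accurate indices from very few runs, even when they did not give the best surrogate. Roustant et al.\ \cite{RLHS} later studied a joint regression on all derivatives. The general theory of such regressions, due to Peng et al.\ \cite{Peng} and to Adcock and Sui \cite{Adcock}, gives better coherence or a stronger error norm, but its sample sizes are at least linear in the number of active terms. It also concerns the recovery of the model, which may be harder than the estimation of its indices. This leaves open how many runs the gradient can save in Sobol' analysis.

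We answer this question, up to logarithmic factors, in the sampling framework of L\"uthen et al.: independent inputs with known regular marginals, an i.i.d.\ design, and exact values and derivatives. Consider models with at most $s$ ANOVA terms of order at most $k$. Ask for a total partial variance to within a fixed small fraction of the sum of the derivative-based upper bounds. For $d\ge s$, the numbers of runs are as follows, with logarithmic factors omitted.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcccc}
\hline
Task & Data & $k=3$ & $k=4$ & $k=5$ & fixed $k\ge3$\\
\hline
Index of $X_1$ (optimal) & $f$, or $(f,\partial_1f)$ & $s$ & $s$ & $s$ & $s$\\
Index of $X_1$ (optimal) & $(f,\nabla f)$ & $1$ & $s^{1/3}$ & $s^{1/2}$ & $s^{(k-3)/(k-1)}$\\
Surrogate (lower bound) & $(f,\nabla f)$ & $s^{1/2}$ & $s^{2/3}$ & $s^{3/4}$ & $s^{(k-2)/(k-1)}$\\
\hline
\end{tabular}
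\end{center}
The gradient thus changes the exponent, and the indices become available well before the model can be reconstructed. Moreover, the saving for the index of $X_1$ comes from the derivatives with respect to the \emph{other} inputs. No method that computes this index from $f$ and $\partial_1f$ alone can achieve it. Theorem~\ref{thm:main} gives the result for all $s$ and $d$. The upper bound extends to approximately sparse models, and it remains sublinear in $s$ when the interaction order is unrestricted.

The closest statistical results concern quadratic functionals of a high-dimensional parameter. A sum of $P$ squared regression coefficients can be estimated from about $\sqrt P$ samples \cite{Dicker,Kong}. If only $s$ coefficients are nonzero, the cost is about $\min\{s,\sqrt P\}$, as shown by Collier et al.\ \cite{Collier} and by Verzelen and Gassiat \cite{Verzelen} in models with Gaussian noise. The first row of the table is a noise-free counterpart of these results. We know of no counterpart of the second row. In a related recovery problem, Musco and Ramesh \cite{Musco} showed that the number of matrix--vector products needed to recover a matrix of given sparsity pattern is governed by the degeneracy of the pattern. This corresponds to chosen gradients of a quadratic function.

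Our estimator uses two classical tools, U-statistics for quadratic functionals \cite{Laurent} and hard thresholding \cite{Donoho}. What we add is the choice of derivatives: a coefficient is either read from its weakest input, or squared by multiplying its readings from two different inputs. The lower bound borrows the idea of matching characteristic functions on an interval from Cai and Jin \cite{CaiJin} and Comminges et al.\ \cite{Comminges}. We adapt it to exact and correlated observations by letting a sparse part of the model supply the noise.

Section~\ref{sec:background} collects the facts we need on Poincar\'e chaos and states the main theorem. Section~\ref{sec:upper} constructs the estimator, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Mathematical background}\label{sec:background}

\subsection{Poincar\'e chaos}

The input vector $X=(X_1,\dots,X_d)$ has a known law $\mu=\mu_1\otimes\dots\otimes\mu_d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, $\|\cdot\|_q$ for $L^q$ norms, and $|\cdot|$ for Euclidean norms. The space $H^1(\mu)$ consists of the functions that lie in $L^2(\mu)$ together with their weak partial derivatives.

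\begin{assum}\label{ass}
Each $\mu_j$ has a density $e^{-V_j}$ on a compact interval, where $V_j$ is continuous and piecewise $C^1$, and $\int|V_j'|\le B$.
\end{assum}

This is the hypothesis of L\"uthen et al.\ \cite{Luthen}, with a bound $B$ that does not depend on $j$. Uniform inputs have $B=0$. It is in force throughout the paper.

The Poincar\'e basis $(\varphi_{j,a})_{a\ge0}$ is the orthonormal basis of $L^2(\mu_j)$ formed by the solutions of $\varphi''-V_j'\varphi'=-\lambda\varphi$ with Neumann boundary conditions. We have $\varphi_{j,0}=1$, the eigenvalues satisfy $0=\lambda_{j,0}<\lambda_{j,1}<\cdots$, and the Poincar\'e constant of $\mu_j$ is $C_P(\mu_j)=1/\lambda_{j,1}$. Rescaling an input changes neither $B$, nor the Sobol' indices, nor the information in the data. We therefore choose units in which
\[
\lambda_{j,1}=1\qquad\text{for all }j.
\]
For $\alpha\in\mathbb N^d$, let $\Phi_\alpha(x)=\prod_j\varphi_{j,\alpha_j}(x_j)$ and $\supp\alpha=\{j:\alpha_j\ge1\}$. We use two facts from \cite{RGI,Luthen}. For each $j$, the functions $\partial_j\Phi_\alpha/\sqrt{\lambda_{j,\alpha_j}}$ with $j\in\supp\alpha$ form an orthonormal basis of $L^2(\mu)$. For $f\in H^1(\mu)$,
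\begin{equation}\label{eq:coef}
c_\alpha:=\langle f,\Phi_\alpha\rangle=\frac{\langle\partial_jf,\partial_j\Phi_\alpha\rangle}{\lambda_{j,\alpha_j}}\qquad\text{for every }j\in\supp\alpha .
\end{equation}
Given an interaction order $k$ and a degree $p$, our truncation set is
\[
\cA=\{\alpha\ne0:\ |\supp\alpha|\le k,\ \max\nolimits_j\alpha_j\le p\}.
\]
The following bounds are standard. The second is a form of Bonami's lemma \cite[Chapter 9]{ODonnell}.

\begin{prop}\label{prop:basis}
Let $L=\sqrt2\,e^B$.
\begin{enumerate}
\item[(i)] For $a\ge1$, we have $e^{-2B}a^2\le\lambda_{j,a}\le e^{2B}a^2$ and $\varphi_{j,a}^2+(\varphi_{j,a}')^2/\lambda_{j,a}\le L^2$.
\item[(ii)] If $g$ lies in the span of $(\Phi_\alpha)_{\alpha\in\cA}$, or in the span of $(\partial_j\Phi_\alpha)_{\alpha\in\cA}$ for some $j$, then $\|g\|_4\le C\|g\|$, where $C$ depends only on $B,k,p$.
\end{enumerate}
\end{prop}

\begin{proof}
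(i) The density varies by a factor of at most $e^B$. By the min--max principle, $\lambda_{j,a}$ is within a factor $e^B$ of $(\pi a/\ell)^2$, where $\ell$ is the length of the interval. Dividing by $\lambda_{j,1}=1$ gives the first claim. The function $w=\varphi^2+(\varphi')^2/\lambda$ satisfies $w'=2V_j'(\varphi')^2/\lambda$, so $|w'|\le2|V_j'|w$ and $\max w\le e^{2B}\min w$. Since $\int w\,d\mu_j=2$, the second claim follows.

(ii) Let $K=\max\{16,3pL^2\}$. We show by induction on $d$, for all $k\ge0$, that $\E g^4\le K^k\|g\|^4$ on the span of $1$ and $(\Phi_\alpha)_{\alpha\in\cA}$. This is clear if $d=0$ or $k=0$. Otherwise write $g=g_0+h$ with $h=\sum_{a=1}^p\varphi_{d,a}(x_d)g_a$, where $g_0,\dots,g_p$ do not depend on $x_d$, and $g_1,\dots,g_p$ have order at most $k-1$. Put $G^2=\sum_{a\ge1}g_a^2$. From $4|g_0h^3|\le2g_0^2h^2+2h^4$ and $h^2\le pL^2G^2$ we obtain
\[
\int g^4\,d\mu_d\le g_0^4+8g_0^2G^2+3pL^2G^4 .
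\]
Minkowski's inequality and the induction hypothesis give $\E G^4\le K^{k-1}\|h\|^4$. By the Cauchy--Schwarz inequality,
\[
\E g^4\le K^k\|g_0\|^4+8K^{k-1/2}\|g_0\|^2\|h\|^2+K^k\|h\|^4\le K^k\|g\|^4 .
\]
Finally, an element of the second span has the form $g=\sum_{a=1}^p\varphi_{j,a}'(x_j)g_a/\sqrt{\lambda_{j,a}}$. Then $g^2\le pL^2\sum_ag_a^2$ and $\|g\|^2=\sum_a\|g_a\|^2$, and we apply the first case to each $g_a$.
\end{proof}

\subsection{Sensitivity indices}

For a nonempty set $I$ of inputs, the ANOVA term of $f$ indexed by $I$ is $\sum_{\supp\alpha=I}c_\alpha\Phi_\alpha$. Its \emph{order} is $|I|$ and its variance is $D_I=\sum_{\supp\alpha=I}c_\alpha^2$. The total variance, the total partial variances and the total Sobol' indices are
\[
D=\sum_ID_I,\qquad D_i^\tot=\sum_{I\ni i}D_I,\qquad S_i^\tot=D_i^\tot/D .
\]
The derivative-based global sensitivity measure (DGSM) $\nu_j=\|\partial_jf\|^2$ gives the upper bound $D_j^\tot\le C_P(\mu_j)\nu_j$ \cite{Lamboni}. We measure errors against the sum of these bounds,
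\[
\nu=\nu(f)=\sum_jC_P(\mu_j)\,\nu_j=\sum_\alpha\Big(\sum_j\lambda_{j,\alpha_j}\Big)c_\alpha^2 ,
\]
where the last expression holds in our units. By Proposition~\ref{prop:basis},
\begin{equation}\label{eq:tails}
D\le\sum_I|I|\,D_I\le\nu,\qquad\sum_{\max_j\alpha_j>p}c_\alpha^2\le\frac{e^{2B}}{p^2}\,\nu .
\end{equation}
If the expansion of $f$ is supported on $\cA\cup\{0\}$, then $\nu\le ke^{2B}p^2D$. For expansions of bounded order and degree, $\nu$ and $D$ are thus equivalent scales, uniformly in $d$.

\subsection{Sample complexity for sparse models}

Let $\cM(k,s)$ be the set of $f\in H^1(\mu)$ with at most $s$ nonzero ANOVA terms, each of order at most $k$. The active sets $I$ are unknown. This class contains every Poincar\'e or polynomial chaos expansion with at most $s$ terms and interaction order at most $k$, whatever its degree.

We observe i.i.d.\ points $X^{(1)},\dots,X^{(N)}$ of law $\mu$, and at each point one of
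\[
f,\qquad(f,\partial_1f),\qquad(f,\nabla f).
\]
Let $N_{\rm val}$, $N_{\rm der}$ and $N_{\rm grad}$ be, respectively, the smallest $N\ge1$ for which some estimator $\hat D$, possibly randomized, satisfies
\begin{equation}\label{eq:goal}
\mathbb P\big(|\hat D-D_1^\tot|\le\eps\,\nu(f)\big)\ge2/3\qquad\text{for every }f\in\cM(k,s).
\end{equation}

\begin{thm}[Cost of a total Sobol' index]\label{thm:main}
Under Assumption~\ref{ass}, there is $c_0>0$, depending only on $B$, such that the following holds. Let $k\ge3$ and $0<\eps\le c_0/k$. There are $c,C>0$, depending only on $B,k,\eps$, such that for all $s\ge2$ and $d\ge2$,
\begin{gather}
c\,\min\Big\{d^{\frac{k-1}2},\frac s{\log s}\Big\}\ \le\ N_{\rm der}\ \le\ N_{\rm val}\ \le\ C\min\Big\{d^{\frac{k-1}2},\,s\log d\Big\},\label{eq:val}\\
c\,\min\Big\{d^{\frac{k-1}2},\frac s{\log s}\Big\}^{\frac{k-3}{k-1}}\ \le\ N_{\rm grad}\ \le\ C\min\Big\{d^{\frac{k-1}2},\,s\log s\Big\}^{\frac{k-3}{k-1}}.\label{eq:grad}
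\end{gather}
The upper bounds hold for every $\eps\in(0,1)$.
\end{thm}

When $s/\log s\ge d^{(k-1)/2}$, the bounds match up to constants: the cost is of order $d^{(k-1)/2}$ without the gradient and $d^{(k-3)/2}$ with it. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Computation of partial variances from gradients}\label{sec:upper}

We prove more than the upper bound in \eqref{eq:grad}: all inputs are treated together, and the model need not be exactly sparse. For $f\in H^1(\mu)$, let
\[
\delta_i=\min_{\cS}\sum_{I\ni i,\ I\notin\cS}D_I ,
\]
where $\cS$ ranges over the families of at most $s$ sets with at most $k$ elements each. On $\cM(k,s)$ all the $\delta_i$ vanish.

\begin{thm}[Gradient estimator]\label{thm:upper}
Under Assumption~\ref{ass}, let $k\ge3$, $s\ge2$ and $\eps\in(0,1)$. There are estimators $\hat D_1,\dots,\hat D_d$, which use only the gradient at no more than
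\[
C(B,k,\eps)\,\min\big\{d^{(k-1)/2},\,s\log s\big\}^{(k-3)/(k-1)}
\]
i.i.d.\ points, such that for every $f\in H^1(\mu)$, with probability at least $0.9$,
\[
|\hat D_i-D_i^\tot|\le\eps\,\nu(f)+3\delta_i\qquad\text{for all }i=1,\dots,d .
\]
\end{thm}

The estimators will be homogeneous of degree two in $f$, so we assume $\nu=1$. We obtain the bound with $20\eps$ in place of $\eps$, which is enough. Fix $p=\lceil e^B/\sqrt\eps\,\rceil$. In this section, constants depend only on $B,k,\eps$.

\subsection{Clipping and ranking the partial derivatives}

Draw a pilot sample of size $N_0$, and let $M_j$ be the largest value of $|\partial_jf|$ on it. Put $R=\sum_jM_j^2$ and, for $\alpha\in\cA$ and $j\in\supp\alpha$,
\[
u_j=\partial_jf\cdot\one\{|\partial_jf|\le M_j\},\qquad
\tau_\alpha^j=\frac{u_j\,\partial_j\Phi_\alpha}{\lambda_{j,\alpha_j}},\qquad
b_\alpha^j=\int\tau_\alpha^j\,d\mu .
\]
Without clipping, \eqref{eq:coef} would give $b_\alpha^j=c_\alpha$. Bessel's inequality gives
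\begin{equation}\label{eq:bessel}
\sum_{\alpha\in\cA,\ \alpha_j\ge1}(b_\alpha^j)^2\le\|u_j\|^2\le\min\{\nu_j,M_j^2\}.
\end{equation}
The next result shows that a pilot sample of bounded size controls the clipping error of all $d$ derivatives together.

\begin{prop}\label{prop:clip}
Let $\beta^2=\sum_{\alpha\in\cA}\sum_{j\in\supp\alpha}(b_\alpha^j-c_\alpha)^2$. Then $\E R\le N_0$ and $\E\beta^2\le C/\sqrt{N_0}$.
\end{prop}

\begin{proof}
Bounding each maximum by a sum gives $\E R\le N_0\sum_j\nu_j=N_0$. Let $q_j=\mu(|\partial_jf|>M_j)$. By exchangeability, $\E q_j\le1/(N_0+1)$. Let $g$ be the projection of $\partial_jf-u_j$ on the span of $(\partial_j\Phi_\alpha)_{\alpha\in\cA}$. Since $\lambda_{j,\alpha_j}\ge1$, input $j$ contributes at most $\|g\|^2$ to $\beta^2$. H\"older's inequality and Proposition~\ref{prop:basis} give
\[
\|g\|^2=\langle\partial_jf-u_j,g\rangle\le\sqrt{\nu_j}\,q_j^{1/4}\|g\|_4\le C\sqrt{\nu_j}\,q_j^{1/4}\|g\| .
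\]
Hence $\E\beta^2\le C\sum_j\nu_j\E\sqrt{q_j}\le C/\sqrt{N_0}$.
\end{proof}

We fix the constant $N_0$ so that, with probability at least $0.98$,
\begin{equation}\label{eq:pilot}
R\le100N_0\qquad\text{and}\qquad\beta\le\eps .
\end{equation}
From now on we condition on a pilot sample satisfying \eqref{eq:pilot}. Since $\sum_{\alpha\ne0}c_\alpha^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bias}
\sum_{\alpha\in\cA}\ \max_{j,l\in\supp\alpha}|b_\alpha^jb_\alpha^l-c_\alpha^2|\le2\beta+\beta^2\le3\eps .
\end{equation}

Renumber the inputs so that $M_1\ge\dots\ge M_d$. Then $M_j^2\le R/j$. We call $j(\alpha)=\max\supp\alpha$ the \emph{weakest input} of $\alpha$. For an integer $n\ge3$ to be chosen, we call $\alpha\in\cA$ \emph{leading} if $j(\alpha)\le n$, and \emph{trailing} otherwise. Both kinds of terms are estimated from a new sample $X^{(1)},\dots,X^{(N)}$, with $N\ge2$.

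\subsection{Trailing terms: thresholding on the weakest derivative}

For trailing $\alpha$, write $b_\alpha=b_\alpha^{j(\alpha)}$ and let $\hat b_\alpha$ be the sample mean of $\tau_\alpha^{j(\alpha)}$. With a constant $A$, set
\[
\eta_j=A\sqrt{\frac{R\log j}{jN}},\qquad
\hat D_i^{\rm trail}=\sum_{\alpha\text{ trailing},\ \alpha_i\ge1}\hat b_\alpha^2\,\one\{|\hat b_\alpha|>2\eta_{j(\alpha)}\}.
\]

\begin{prop}\label{prop:trail}
If $A$ is large enough, then with probability at least $0.99$, every trailing $\alpha$ satisfies
\begin{equation}\label{eq:threshold}
\big|\hat b_\alpha^2\,\one\{|\hat b_\alpha|>2\eta_{j(\alpha)}\}-b_\alpha^2\big|\le3\min\{b_\alpha^2,\ \eta_n|b_\alpha|\}.
\end{equation}
\end{prop}

\begin{proof}
At most $(pj)^k$ elements of $\cA$ have weakest input $j$, and they satisfy $|\tau_\alpha^j|\le L^k\sqrt{R/j}$. By Hoeffding's inequality, the probability that $|\hat b_\alpha-b_\alpha|>\eta_{j(\alpha)}$ for some trailing $\alpha$ is at most
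\[
\sum_{j>3}2(pj)^k\,j^{-A^2/(2L^{2k})},
\]
which is below $0.01$ for large $A$. Suppose now that $|\hat b-b|\le\eta$. If $|\hat b|>2\eta$, then $|b|>\eta$ and $|\hat b^2-b^2|\le3\eta|b|\le3b^2$. Otherwise $|b|\le3\eta$, and the error is $b^2\le3\eta|b|$. Finally, $\eta_j\le\eta_n$ for $j\ge n\ge3$.
\end{proof}

\subsection{Leading terms: crossing two derivative expansions}

The leading coefficients are not estimated one by one. Fix $i$. For a leading $\alpha$ with $\alpha_i\ge1$, let $v=\supp\alpha\setminus\{i\}$ and define a set of ordered pairs by
\[
\cP(\alpha)=\begin{cases}\{(j,l):j,l\in v,\ j\ne l\}&\text{if }|v|\ge2,\\ \{(j,j)\}&\text{if }v=\{j\},\\ \{(i,i)\}&\text{if }v=\emptyset .\end{cases}
\]
Consider the symmetric kernel and the U-statistic
\begin{gather*}
H_i(x,y)=\sum_{\alpha\text{ leading},\ \alpha_i\ge1}\ \frac1{|\cP(\alpha)|}\sum_{(j,l)\in\cP(\alpha)}\tau_\alpha^j(x)\,\tau_\alpha^l(y),\\
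U_i=\frac1{N(N-1)}\sum_{t\ne t'}H_i(X^{(t)},X^{(t')}).
\end{gather*}
The kernel can have of the order of $n^{k-1}$ terms. Taking $j\ne l$ removes two powers of $n$ from its second moment, one for each of the two gradients.

\begin{prop}\label{prop:lead}
Let $\bar n=\min\{n,d\}$. Then $\displaystyle\Var U_i\le\frac{4R}N+\frac{CR^2\,\bar n^{k-3}}{N^2}$.
\end{prop}

\begin{proof}
Let $X,Y$ be independent with law $\mu$, and let $h(x)=\E H_i(x,Y)$. The variance formula for U-statistics gives
\[
\Var U_i\le\frac{4\|h\|^2}N+\frac{2\,\E H_i(X,Y)^2}{N(N-1)} .
\]
We have $h=\sum_ju_jG_j$ with $G_j=\sum_{\alpha:\,\alpha_j\ge1}w_{\alpha,j}\,\partial_j\Phi_\alpha/\lambda_{j,\alpha_j}$, for coefficients satisfying $\sum_j|w_{\alpha,j}|\le\max_l|b_\alpha^l|$. Since $\sum_ju_j^2\le R$ pointwise, orthogonality and \eqref{eq:bessel} give
\[
\|h\|^2\le R\sum_j\|G_j\|^2\le R\sum_{\alpha\in\cA}\max_l(b_\alpha^l)^2\le R .
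\]

For the second moment, write $H_i=\sum_{m=0}^{k-1}H_{i,m}$ according to the value $m=|v|$. By Proposition~\ref{prop:basis}, $|H_{i,0}|+|H_{i,1}|\le CR$. For $m\ge2$, introduce the univariate kernels
\[
K_j(x_j,y_j)=\sum_{a=1}^p\varphi_{j,a}(x_j)\varphi_{j,a}(y_j),\qquad
\Lambda_j(x_j,y_j)=\sum_{a=1}^p\frac{\varphi_{j,a}'(x_j)\varphi_{j,a}(y_j)}{\lambda_{j,a}} .
\]
Both are bounded by $pL^2$ and have mean zero in their second argument. Summing over the degrees gives
\begin{multline*}
H_{i,m}(x,y)=\frac{K_i(x_i,y_i)}{m!}\sum_{j_1,\dots,j_m}u_{j_1}(x)\Lambda_{j_1}(x_{j_1},y_{j_1})\\
\times u_{j_2}(y)\Lambda_{j_2}(y_{j_2},x_{j_2})\prod_{e=3}^mK_{j_e}(x_{j_e},y_{j_e})
\end{multline*}
for $i\le\bar n$, where $j_1,\dots,j_m$ are distinct elements of $\{1,\dots,\bar n\}\setminus\{i\}$. (For $i>\bar n$ the kernel is zero.)

To remove the constraint of distinctness, assign each of these inputs independently and uniformly to one of $m$ classes $J_1,\dots,J_m$. A tuple of distinct inputs lies in $J_1\times\dots\times J_m$ with probability $m^{-m}$, and any other tuple never does. The last sum is therefore $m^m$ times the average, over assignments, of $Z_1\cdots Z_m$, where
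\[
Z_1=\sum_{j\in J_1}u_j(x)\Lambda_j(x_j,y_j),\quad Z_2=\sum_{j\in J_2}u_j(y)\Lambda_j(y_j,x_j),\quad Z_e=\sum_{j\in J_e}K_j(x_j,y_j)\ \ (e\ge3).
\]
Fix the assignment and evaluate at $(X,Y)$. Given $X$, the terms of $Z_1$ are independent, centered and bounded by $pL^2M_j$. Hoeffding's inequality thus gives $\|Z_1\|_{2m}\le C\sqrt R$. The same bound holds for $Z_2$, by conditioning on $Y$, and similarly $\|Z_e\|_{2m}\le C\sqrt{\bar n}$ for $e\ge3$. By the inequalities of H\"older and Minkowski, $\|H_{i,m}\|_2\le CR\,\bar n^{(m-2)/2}$. Since $m\le k-1$, the proof is complete.
\end{proof}

\subsection{The estimator and its error}

Let $n_0=\lceil100N_0/\eps\rceil$ and define
\[
\hat D_i=U_i\,\one\{i\le n_0\}+\hat D_i^{\rm trail}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $n=\lceil(s\log s)^{2/(k-1)}\rceil+2$ and $N=\lceil C'\bar n^{(k-3)/2}\rceil$, with a large constant $C'$. Then $N_0+N$ obeys the announced bound. By Proposition~\ref{prop:lead} and Chebyshev's inequality, with probability at least $0.99$ we have $|U_i-\E U_i|\le\eps$ for all $i\le n_0$. If trailing terms exist, then $\bar n=n$, so $nN\ge C's\log s$. Since $\log n\le C\log s$, a large $C'$ ensures in that case that
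\begin{equation}\label{eq:eta}
\eta_n\sqrt{sp^k}\le\eps .
\end{equation}
We work on the intersection of these events with \eqref{eq:pilot} and \eqref{eq:threshold}, which has probability at least $0.96$.

Fix $i$ and a family $\cS$ attaining $\delta_i$. Write $\delta_i=\delta'+\delta''$, where $\delta'$ collects the sets of size at most $k$ and $\delta''$ the larger ones. We split $D_i^\tot=\sum_{\alpha_i\ge1}c_\alpha^2$ into three parts.

\emph{Terms outside $\cA$.} By \eqref{eq:tails}, their sum is at most $\eps+\delta''$.

\emph{Leading terms.} If $i\le n_0$, then by \eqref{eq:bias} their sum is within $3\eps$ of $\E U_i$, hence within $4\eps$ of $U_i$. If $i>n_0$, then by \eqref{eq:bessel} and \eqref{eq:bias} their sum is at most $M_i^2+3\eps\le R/n_0+3\eps\le4\eps$.

\emph{Trailing terms.} Replacing $c_\alpha^2$ by $b_\alpha^2$ costs at most $3\eps$. We then sum \eqref{eq:threshold}. At most $sp^k$ of the multi-indices have their support in $\cS$, and $\sum b_\alpha^2\le1$ by \eqref{eq:bessel}. By the Cauchy--Schwarz inequality and \eqref{eq:eta}, they contribute at most $3\eps$. The others contribute at most three times the sum of their $b_\alpha^2$, hence at most $3(\delta'+3\eps)$.

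Altogether $|\hat D_i-D_i^\tot|\le20\eps+3\delta_i$.
\end{proof}

\begin{cor}[Normalized indices]\label{cor:normalized}
Let $k\ge3$, $s\ge2$, $\eps\in(0,1)$ and $\kappa\ge1$. Values and gradients at the number of points in Theorem~\ref{thm:upper}, with a constant that also depends on $\kappa$, give estimators such that $\max_i|\hat S_i-S_i^\tot|\le\eps$ with probability at least $2/3$, for every nonconstant $f\in\cM(k,s)$ with $\nu\le\kappa D$.
\end{cor}

\begin{proof}
Divide $\hat D_i$ by the sample variance $\sd(f)^2$. With $\nu=1$ we have $1/\kappa\le D\le1$. It therefore suffices that $\sd(f)\to\sqrt D$ in probability as $N\to\infty$, uniformly in $f$, $s$ and $d$. Write $f=\E f+g+g'$, where $g$ is the projection on the span of $(\Phi_\alpha)_{\alpha\in\cA}$ and $\|g'\|\le e^B/p$. The map $\sd$ is a seminorm that vanishes on constants, and $\E\,\sd(g')^2=\|g'\|^2$. Moreover, $\sd(g)^2$ has mean $\|g\|^2$ and variance at most $2\|g\|_4^4/N$. By Proposition~\ref{prop:basis}, we conclude by taking first $p$ and then $N$ large.
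\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The bound in \eqref{eq:grad} follows from Theorem~\ref{thm:upper}, and $N_{\rm der}\le N_{\rm val}$ is clear. To bound $N_{\rm val}$, assume $\nu=1$, spend one run $X^{(0)}$, and put $\tilde f=f-f(X^{(0)})$. This function has the same coefficients as $f$ for $\alpha\ne0$, and $\E\|\tilde f\|^2=2D\le2$. Let $M$ be the maximum of $|\tilde f|$ on a pilot sample of size $N_0$. Set $\tau_\alpha=\tilde f\,\one\{|\tilde f|\le M\}\,\Phi_\alpha$ and $b_\alpha=\int\tau_\alpha\,d\mu$. The proof of Proposition~\ref{prop:clip}, conditionally on $X^{(0)}$, gives $\E M^2\le2N_0$ and $\E\sum_{\cA}(b_\alpha-c_\alpha)^2\le C/\sqrt{N_0}$. For a suitable constant $N_0$, with probability at least $0.98$, we thus have $M\le C$ and $\sum_\cA|b_\alpha^2-c_\alpha^2|\le3\eps$.

There are now two estimators. By orthonormality, the kernel $\sum_{\alpha\in\cA,\,\alpha_1\ge1}\tau_\alpha(x)\tau_\alpha(y)$ has second moment at most $CM^4d^{k-1}$, and its integral in $y$ has second moment at most $M^4$. Its U-statistic has error $O(\eps)$ with probability $0.99$ once $N\ge Cd^{(k-1)/2}$. Alternatively, with probability $0.99$ all the sample means of the $\tau_\alpha$ are within $\eta=AM\sqrt{(\log d)/N}$ of the $b_\alpha$. Thresholding them at $2\eta$ and arguing as for the trailing terms gives error $O(\eps)$ once $N\ge Cs\log d$. In both cases the constant in $O(\eps)$ is absolute.
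\end{proof}

\section{Lower bounds}\label{sec:lower}

We construct two random sparse models whose indices differ but whose data have almost the same law. The comparison passes through dense Gaussian models, for which it reduces to a covariance computation. We write $\TV$ for the total variation distance between the laws of two random vectors.

\subsection{Sparse vectors that imitate a Gaussian vector}

The next result gives two sparse random vectors. Under a suitable family of exact linear measurements, the first looks like the second plus a dense Gaussian vector. The laws do not depend on the measurements.

\begin{prop}\label{prop:mimic}
There are absolute constants $C$, $v^-\ge1$ and $v^+=v^-+1$ with the following property. Let $P\ge2$ and $\sigma=\sqrt P\log P$. There are random vectors $T^+,T^-\in\R^P$, each with i.i.d.\ symmetric entries, such that
\begin{equation}\label{eq:moments}
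\E|\supp T^\pm|\le C\sigma,\qquad\E|T^\pm|^2=v^\pm,\qquad\Var|T^\pm|^2\le C/\sigma .
\end{equation}
Moreover, let $G\sim\cN(0,I/P)$ be independent of $T^-$. If a matrix $O$ satisfies $OO^\top\succeq I/2$ and its $P$ columns satisfy $|o_\omega|^2\le1/(32\sqrt P)$, then
\begin{equation}\label{eq:mimic}
\TV\big(OT^+,\ O(T^-+G)\big)\le C/P .
\end{equation}
\end{prop}

\begin{proof}
\emph{Construction.} Fix an even, smooth, $2\pi$-periodic function $\psi$ with $\psi(\xi)=\xi^2/2$ for $|\xi|\le1$. Since $\psi(0)=0$, its Fourier series can be written as $\psi(\xi)=\sum_{l\ge1}w_l(1-\cos l\xi)$. The $w_l$ decay faster than any power of $l$, and $\sum_ll^2w_l=\psi''(0)=1$. Let $w_l^\pm$ be their positive and negative parts, and put $\psi^\pm(\xi)=\sum_lw_l^\pm(1-\cos l\xi)$.

Set $\theta=\sigma/P\le1$. Let $Y_\omega^\pm$ be compound Poisson variables with characteristic function $e^{-\theta\psi^\pm}$. Let $\chi_\omega$ be Bernoulli variables of mean $\theta$, and let $\zeta_\omega$ be standard Gaussian, all independent. Define
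\[
T_\omega^\pm=\sigma^{-1/2}\,(Y_\omega^\pm+\chi_\omega\zeta_\omega).
\]
The variable $Y_\omega^\pm$ is nonzero with probability at most $\theta\sum_lw_l^\pm$. Its second and fourth cumulants are $\theta\sum_ll^2w_l^\pm$ and $\theta\sum_ll^4w_l^\pm$. Hence $\E(T_\omega^\pm)^4\le C\theta/\sigma^2$, and \eqref{eq:moments} holds with $v^\pm=1+\sum_ll^2w_l^\pm$.

\emph{The Bernoulli--Gaussian part acts as noise.} Given $\chi$, the vector $\sum_\omega\chi_\omega\zeta_\omega o_\omega$ is Gaussian with covariance $\Sigma=\sum_\omega\chi_\omega o_\omega o_\omega^\top$. We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}: if $\Sigma$ is a sum of independent positive semidefinite matrices of size at most $P$ and norm at most $b$, and $\E\Sigma\succeq aI$, then $\Sigma\succeq(a/2)I$ except with probability $Pe^{-a/(8b)}$ at most. Here $a=\theta/2$ and $b=1/(32\sqrt P)$, so $a/(8b)=2\log P$. Thus $\Sigma\succeq(\theta/4)I$ with probability at least $1-1/P$.

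Adding the same independent vector to two random vectors does not increase their distance. The left-hand side of \eqref{eq:mimic} is therefore at most
\[
\frac1P+\TV\Big(\sum_\omega Y_\omega^+o_\omega+W,\ \sum_\omega(Y_\omega^-+\sqrt\sigma\,G_\omega)\,o_\omega+W\Big),
\]
with an independent $W\sim\cN(0,\theta I/4)$. Exchange the summands one at a time. When we exchange the summand $\omega$, only the component of $W$ along $o_\omega$ matters. Measured in multiples of $o_\omega$, its variance is $\theta/(4|o_\omega|^2)\ge\rho^2$, where $\rho^2=8\log P$. Also $\sqrt\sigma\,G_\omega$ has variance $\theta$. The last distance is thus at most
\begin{equation}\label{eq:onedim}
P\cdot\TV\big(Y^++\rho\zeta,\ Y^-+\sqrt\theta\,\zeta'+\rho\zeta\big),
\end{equation}
where $\zeta,\zeta'$ are independent standard Gaussian variables.

\emph{The one-dimensional comparison.} For $y\in[0,1]$, let $\pi_y$ be the probability measure with characteristic function
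\[
\exp\big(-\theta\,[\,y\psi^+(\xi)+(1-y)(\psi^-(\xi)+\xi^2/2)\,]\big).
\]
Let $F$ be the Schwartz function with Fourier transform $\hat F(\xi)=(\psi(\xi)-\xi^2/2)e^{-\rho^2\xi^2/2}$. Differentiating in $y$ shows that the two densities in \eqref{eq:onedim} differ by $-\theta\int_0^1F*\pi_y\,dy$. Their $L^1$ distance is at most
\[
\theta\|F\|_{L^1(\R)}\le\theta\big(\|\hat F\|_{L^2(\R)}+\|\hat F'\|_{L^2(\R)}\big),
\]
by the Cauchy--Schwarz inequality with weight $1+x^2$ and Plancherel's identity. The function $\hat F$ vanishes on $[-1,1]$. Outside this interval, since $\rho\ge1$,
\[
|\hat F(\xi)|+|\hat F'(\xi)|\le Ce^{-\rho^2/4}\,|\rho\xi|^3e^{-\rho^2\xi^2/4}.
\]
So \eqref{eq:onedim} is at most $CP\theta e^{-\rho^2/4}=C\theta/P\le C/P$.
\end{proof}

\subsection{What a random design reveals}\label{sec:design}

Let $m=k-1$, and let $n\ge2$ satisfy $mn+1\le d$. Choose $m$ disjoint blocks of $n$ inputs among $2,\dots,d$. Put $z_j=\varphi_{j,1}(x_j)$, and let $z^e\in\R^n$ collect the $z_j$ of block $e$. For $P=n^m$ and $T\in\R^P$, define
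\[
Z(x)=z^1\otimes\dots\otimes z^m\in\R^P,\qquad g_T(x)=T\cdot Z(x).
\]
Then $g_T$ is a Poincar\'e expansion with $|\supp T|$ terms of order $m$, and it does not depend on $x_1$. We have $\langle g_T,g_{T'}\rangle=T\cdot T'$ and $\nu(g_T)=m|T|^2$. Consider the subspaces
\[
W_x^0=\R\,Z(x),\qquad W_x^1=\sum_{e=1}^mz^1\otimes\dots\otimes z^{e-1}\otimes\R^n\otimes z^{e+1}\otimes\dots\otimes z^m .
\]
The value $g_T(x)$ depends only on the projection of $T$ on $W_x^0$. The pair $(g_T(x),\nabla g_T(x))$ depends only on the projection of $T$ on $W_x^1$.

Fix $r\in\{0,1\}$. Let $O_t$ be a matrix whose rows form an orthonormal basis of $W^r_{X^{(t)}}$, and let $O$ be obtained by stacking $O_1,\dots,O_N$.

\begin{prop}\label{prop:design}
There is $c_1=c_1(B,k)>0$ such that, if $N\le c_1n^{m/2-r}$, then with probability at least $0.98$ the Frobenius norm of $OO^\top-I$ is at most $0.01$ and every column of $O$ satisfies $|o_\omega|^2\le1/(32\sqrt P)$.
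\end{prop}

\begin{proof}
Call $x$ \emph{regular} if $|z^e|^2\ge n/2$ for every $e$. The variables $z_j^2$ have mean $1$ and are bounded by $L^2$. By Hoeffding's inequality, some design point is irregular with probability at most $Nme^{-n/(2L^4)}$. For small $c_1$ this is below $0.01$, whatever $n$.

Let $\Pi_x$ be the orthogonal projector on $W_x^r$. The projectors on the $m$ summands of $W_x^1$ commute, so their sum dominates the projector on $W_x^1$. Put $E_e=(2/n)\,z^e(z^e)^\top$. At a regular point we obtain
\[
\Pi_x\preceq E_1\otimes\dots\otimes E_m\quad(r=0),\qquad
\Pi_x\preceq\sum_{e=1}^mE_1\otimes\dots\otimes E_{e-1}\otimes I\otimes E_{e+1}\otimes\dots\otimes E_m\quad(r=1).
\]
In both cases, the diagonal entries of $\Pi_x$ are at most $Cn^{r-m}$. The matrices $E_e$ are independent with mean $(2/n)I$, so $\E[\Pi_X\one\{X\text{ regular}\}]\preceq Cn^{r-m}I$. Also $\tr\Pi_x\le mn^r$ for every $x$.

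On the event that all design points are regular,
\[
|o_\omega|^2=\sum_t(\Pi_{X^{(t)}})_{\omega\omega}\le CNn^{r-m}\le Cc_1/\sqrt P .
\]
Furthermore $\|OO^\top-I\|_F^2=\sum_{t\ne t'}\tr(\Pi_{X^{(t)}}\Pi_{X^{(t')}})$. The integral of this quantity over the same event is at most $CN^2n^{2r-m}\le Cc_1^2$. We conclude by Markov's inequality, taking $c_1$ small.
\end{proof}

\subsection{Two sparse models with almost the same data}

The dependence on $x_1$ is built from the five polynomials
\begin{gather*}
\gamma_1(z)=\frac{1+z^4}{\sqrt2},\qquad\gamma_2(z)=\sqrt2\,(z-z^3),\qquad\gamma_3(z)=\sqrt6\,z^2,\\
\gamma_4(z)=\frac{1-z^4}{\sqrt2},\qquad\gamma_5(z)=\sqrt2\,(z+z^3).
\end{gather*}
With $\Gamma_1=\{1,2,3\}$ and $\Gamma_2=\{4,5\}$, expanding the products gives
\begin{equation}\label{eq:quartic}
\sum_{q\in\Gamma_1}\gamma_q(z)\gamma_q(z')-\sum_{q\in\Gamma_2}\gamma_q(z)\gamma_q(z')=(z-z')^4 .
\end{equation}
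The right-hand side vanishes to fourth order on the diagonal, which will make it invisible to a single run. Its average is positive, which will separate the indices. For $h\in\{1,2\}$, define the random model
\begin{equation}\label{eq:models}
f^{(h)}(x)=\sum_{q=1}^5\gamma_q(z_1)\,g_{T_q}(x),
\end{equation}
where the $T_q$ are independent, with the law of $T^+$ for $q\in\Gamma_h$ and the law of $T^-$ otherwise.

\begin{prop}\label{prop:close}
Suppose that we observe $(f,\partial_1f)$ and $r=0$, or that we observe $(f,\nabla f)$ and $r=1$. If $N\le c_1n^{m/2-r}$ and $P$ exceeds an absolute constant, the laws of the data under $f^{(1)}$ and $f^{(2)}$, design included, are within $0.1$ in total variation.
\end{prop}

\begin{proof}
Condition on a design satisfying the conclusion of Proposition~\ref{prop:design}. The observations are a linear function of $OT_1,\dots,OT_5$.

First, for each $q\in\Gamma_h$, replace $T_q$ by a copy of $T^-+G$. By Proposition~\ref{prop:mimic}, each replacement changes the law of the data by at most $C/P$. The model becomes $\bar f+G^{(h)}$, with independent summands. Here $\bar f$ is given by \eqref{eq:models} with five copies of $T^-$, so its law does not depend on $h$, and
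\[
G^{(h)}(x)=\sum_{q\in\Gamma_h}\gamma_q(z_1)\,g_{G_q}(x),\qquad G_q\sim\cN(0,I/P).
\]

Second, replace each $OG_q\sim\cN(0,OO^\top/P)$ by a vector of law $\cN(0,I/P)$. If $e_1,e_2,\dots$ are the eigenvalues of $OO^\top-I$, the Kullback--Leibler divergence is $\frac12\sum_l(e_l-\log(1+e_l))\le\frac12\sum_le_l^2$. By Pinsker's inequality, each replacement costs at most $0.005$. Since $O_tO_t^\top=I$, it amounts to using an independent copy of $G^{(h)}$ at each design point.

At a single point $x$, the vector $(G^{(h)}(x),\nabla G^{(h)}(x))$ is centered Gaussian. Its covariance consists of the derivatives at $x'=x$, of order at most one in each argument, of the kernel $\E[G^{(h)}(x)G^{(h)}(x')]$. By \eqref{eq:quartic}, the kernels for $h=1$ and $h=2$ differ by
\[
\big(\varphi_{1,1}(x_1)-\varphi_{1,1}(x_1')\big)^4\ Z(x)\cdot Z(x')/P,
\]
and all these derivatives of the difference vanish. After the two steps, the laws of the data are therefore identical. There were five replacements of each kind in total, so the original distance is at most $0.02+5C/P+0.025$.
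\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Write $\gamma_q$ also for the random variable $\gamma_q(z_1)$. Since the $g_{T_q}$ do not depend on $x_1$,
\[
D_1^\tot(f^{(h)})=\sum_{q,q'}\Cov(\gamma_q,\gamma_{q'})\ T_q\cdot T_{q'} .
\]
For $q\ne q'$ we have $\E(T_q\cdot T_{q'})^2\le C/P$. Together with \eqref{eq:moments}, this shows that $D_1^\tot(f^{(h)})$ converges in probability as $P\to\infty$, at a rate depending only on $B$, to
\[
\Delta_h=v^-\sum_{q=1}^5\Var\gamma_q+\sum_{q\in\Gamma_h}\Var\gamma_q .
\]
Let $z_1'$ be an independent copy of $z_1$. Taking expectations in \eqref{eq:quartic} at $(z_1,z_1)$ and at $(z_1,z_1')$ gives
\[
\Delta_2-\Delta_1=\E(z_1-z_1')^4\ge\big(\E(z_1-z_1')^2\big)^2=4 .
\]

Next, $\sqrt\nu$ is a seminorm, and $\nu(\gamma_qg_T)\le C(B)\,k\,|T|^2$ by Proposition~\ref{prop:basis}. Hence there are $c_0>0$ and $P_0$, depending only on $B$, such that for $P\ge P_0$, with probability at least $0.99$,
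\begin{equation}\label{eq:good}
\nu(f^{(h)})\le k/c_0\qquad\text{and}\qquad|D_1^\tot(f^{(h)})-\Delta_h|\le1/2 .
\end{equation}
We take $P_0$ large enough for Proposition~\ref{prop:close} as well.

By Markov's inequality, there is an absolute constant $C_2\ge1$ such that $5\sum_q|\supp T_q|\le C_2\sigma$ with probability at least $0.99$. Each nonzero entry of a $T_q$ contributes to at most two ANOVA terms, of orders $k-1$ and $k$. Thus $f^{(h)}\in\cM(k,s)$ with probability at least $0.99$, provided that
\begin{equation}\label{eq:n}
mn+1\le d\qquad\text{and}\qquad C_2\,n^{m/2}\log(n^m)\le s .
\end{equation}
If no $n\ge\max\{3,P_0\}$ satisfies \eqref{eq:n}, then $\min\{d,s\}$ is bounded in terms of $B$ and $k$, and the lower bounds hold trivially for small $c$. Otherwise take the largest $n$ that does. Then $n\le s$, and maximality gives
\begin{equation}\label{eq:nbig}
n^{m/2}\ge c\,\min\{d^{m/2},\ s/\log s\}.
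\end{equation}

Suppose that $\hat D$ satisfies \eqref{eq:goal} with $\eps\le c_0/k$. Guess the value of $h$ for which $\Delta_h$ is nearer to $\hat D$. Under \eqref{eq:good}, the tolerance $\eps\nu$ is at most $1$. The guess is therefore correct with probability at least $2/3-0.02$ under each model, and the laws of the data are at distance at least $1/3-0.04$. By Proposition~\ref{prop:close}, $N>c_1n^{m/2-r}=c_1(n^{m/2})^{1-2r/m}$. With \eqref{eq:nbig}, this is the lower bound in \eqref{eq:val} for $r=0$, and the one in \eqref{eq:grad} for $r=1$.
\end{proof}

\begin{rem}[The hard models have low degree]
If $\mu_1$ is uniform, $\varphi_{1,1}$ is a cosine and each $\gamma_q$ is a combination of $\varphi_{1,0},\dots,\varphi_{1,4}$. On the events used above, the models \eqref{eq:models} are then Poincar\'e expansions with at most $s$ terms and total degree at most $k+3$. The lower bounds hold already for this smaller class.
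\end{rem}

\begin{rem}[Normalized indices]
By \eqref{eq:quartic}, the total variances of $f^{(1)}$ and $f^{(2)}$ have the same limit, which lies between $1/2$ and a constant depending on $B$. Their normalized indices are therefore separated too. So the sample size in Corollary~\ref{cor:normalized} is optimal up to logarithmic factors when $\eps\le c(B)$ and $\kappa\ge C(B)k$.
\end{rem}

\subsection{Comparison with surrogate modelling, and unrestricted order}

A dimension count gives the last row of the table in the introduction. It applies even if one only wants the terms that involve $X_1$.

\begin{prop}\label{prop:surrogate}
Let $k\ge3$ and $d\ge(k-1)s^{1/(k-1)}+1$. Suppose that a surrogate $\hat f$, built from values and gradients at $N$ i.i.d.\ points, satisfies $\E\|\hat f-f\|^2\le\frac12\|f\|^2$ for every $f\in\cM(k,s)$ all of whose terms involve $X_1$. Then $N\ge c(k)\,s^{(k-2)/(k-1)}$.
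\end{prop}

\begin{proof}
In the construction of Section~\ref{sec:design}, take $n=\lfloor s^{1/m}\rfloor$ and $f=z_1g_G$ with $G\sim\cN(0,I/P)$. Then $f\in\cM(k,s)$ and $\E\|f\|^2=1$. Given the design, the data depend only on the projection of $G$ on a subspace of dimension at most $Nmn$. The orthogonal component of $G$ is independent of the data, so $\E\|\hat f-f\|^2\ge1-Nmn/P$. Hence $N\ge n^{m-1}/(2m)$.
\end{proof}

Finally, a polynomial saving survives without any bound on the interaction order.

\begin{cor}[Unrestricted order]
Define $N_{\rm der}$ and $N_{\rm grad}$ by \eqref{eq:goal} for the class of all $f\in H^1(\mu)$ with at most $s$ nonzero ANOVA terms. Let $0<\eps<\min\{1,c_0/4\}$. For all $s\ge s_0(B,\eps)$ and $d\ge s$,
\[
N_{\rm der}\ge c(B,\eps)\,\frac s{\log s},\qquad s^{1-4\eps/c_0}\le N_{\rm grad}\le s^{1-\eps/3}.
\]
\end{cor}

\begin{proof}
For the upper bound, take $k=\lceil6/\eps\rceil$. By \eqref{eq:tails}, $\delta_i\le\nu/k\le\eps\nu/6$. Apply Theorem~\ref{thm:upper} with accuracy $\eps/2$, and note that $2/(k-1)>\eps/3$. For the lower bounds, apply Theorem~\ref{thm:main} with $k=\lfloor c_0/\eps\rfloor\ge4$, for which $2/(k-1)<4\eps/c_0$. For large $s$, the strict inequalities absorb the constants and the logarithms.
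\end{proof}

\section{Conclusion}\label{sec:conclusion}

For sparse models of fixed interaction order $k\ge3$, with independent regular inputs and an i.i.d.\ design, we determined the cost of a total Sobol' index at fixed small accuracy, up to logarithmic factors. The gradient raises this cost to the power $(k-3)/(k-1)$. The gain rests on formula \eqref{eq:coef}, which offers several readings of each Poincar\'e coefficient. It is obtained by thresholding the reading from the weakest input for some terms, and by multiplying the readings from two different inputs for the others. It cannot be obtained from the derivative with respect to the input of interest alone.

The logarithmic gaps in Theorem~\ref{thm:main} remain open, as does the optimal dependence on $\eps$. Our constants grow quickly with $k$ and $1/\eps$, and we have not tested the estimator numerically. The proofs also use the independence of the inputs and the knowledge of their laws. It would be useful to know whether the same exponents hold when the marginals must be estimated from the design.

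\end{document}
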